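# Near-optimal calibration cost of information recovery from weight contracting noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise can be removed from an expectation value in post-processing once enough is known about the channel. For bounded-degree $k$-local observables on $n$ qubits, Chen, Yu, Zhu and Wang showed that $\mathcal O(\log n/\epsilon^2)$ uses of a well-conditioned Pauli channel supply this knowledge, and that $\mathcal O(n^{2k}\log n/\epsilon^2)$ uses suffice for a well-conditioned weight contracting channel. We determine how far the second bound can be improved, for constant $k$ and a bound $\kappa\ge4$ on the condition number. Every protocol that finishes using the channel before it sees the noisy state needs $\Omega(\kappa^2n^k/\epsilon^2)$ uses to reach accuracy $\epsilon\le1/8$, even with adaptivity, entanglement and quantum memory. A protocol based on classical shadows with random complex weights attains $\mathcal O(\kappa^2n^k(\epsilon^{-2}+\log^{k+2}n))$ for each fixed state. If one non-adaptive calibration must be correct for all states at once, and conditioning is measured in the Pauli 1-norm, the optimal cost for small $\epsilon$ is $\Theta(\kappa^2n^{k+1}/\epsilon^2)$. Finally, for $k=1$ and constant $\kappa$ and $\epsilon$, the cost falls to $\exp(\mathcal O(\sqrt{\log n}))$ if the channel remains available after the noisy state is measured.

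## I. Introduction

Many quantum algorithms end by estimating an expectation value $\operatorname{tr}(O\sigma)$. A real device delivers a noisy state $\mathcal E(\sigma)$ in place of $\sigma$. If the channel $\mathcal E$ is known, one can compensate by measuring an observable $\overleftarrow O$ with $\mathcal E^\dagger(\overleftarrow O)=O$, whenever such an observable exists [1]. If it is unknown, it must first be calibrated, and full process tomography is exponentially expensive.

Chen, Yu, Zhu and Wang [2] observed that local observables need only a partial calibration, which classical shadows [3, 4] can provide. For Pauli noise and a bounded-degree $k$-local observable, their algorithm uses the channel $\mathcal O(\log n/\epsilon^2)$ times. They extended the method to *weight contracting* channels, whose adjoints never increase Pauli weight. This class contains all Pauli channels, all product channels and their mixtures. The extension costs $\mathcal O(n^{2k}\log n/\epsilon^2)$ uses, which to our knowledge is the best bound available for the class. In both algorithms the channel is calibrated beforehand, so the data can be reused for later states.

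The lower bound in Ref. [2] concerns Pauli eigenvalues and is only logarithmic in $n$. It leaves open whether weight contracting noise is any harder to undo than Pauli noise.

In this work we show that it is polynomially harder for protocols that calibrate first, and that the correct exponent is $k$. We also treat a stronger guarantee and a stronger form of access. The table lists the number of channel uses for constant locality, condition number and accuracy, with the latter two in the ranges given in the theorems.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Calibration first, each fixed state | $\mathcal O(n^k\log^{k+2}n)$ | $\Omega(n^k)$ |
| Non-adaptive calibration, all states at once, Pauli 1-norm conditioning | $\mathcal O(n^{k+1})$ | $\Omega(n^{k+1})$ |
| Channel available throughout, $k=1$ | $\exp(\mathcal O(\sqrt{\log n}))$ | not addressed |

The lower bounds come from a channel that is almost depolarizing but has a small bias, triggered by a hidden product state. Calibration is unlikely to come near that state, yet it may be present in the input that we are later asked to correct. The matching algorithm must invert a matrix of dimension about $n^k$ from about $n^k$ samples, far too few to estimate it in the norm used in Ref. [2]. Random complex weights make the analysis possible by cancelling the troublesome terms in the expansion of the inverse.

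Section II fixes the notation, and Sec. III presents the algorithm. Section IV gives its sample complexity and the lower bound. Section V contains the two extensions. We compare with earlier work in Sec. VI and conclude in Sec. VII. The proofs are in the appendices.

## II. Preliminaries

### A. Weight contracting channels and their conditioning

Throughout, $k\ge1$ is fixed, $n\ge2k$, and implied constants may depend on $k$. An operator is *$j$-local* if it is a linear combination of Pauli operators of weight at most $j$. We write $\|H\|$ for the operator norm and $\|H\|_{\mathrm{Pauli},1}$ for the $\ell_1$-norm of the Pauli coefficients. A channel $\mathcal E$ is *weight contracting* if, for every $j$, its adjoint maps $j$-local operators to $j$-local operators.

Let $\mathbb K$ be the set of Pauli operators of weight at most $k$, and let $d=|\mathbb K|=\Theta(n^k)$. Put $\mu(\rho)=(\operatorname{tr}P\rho)_{P\in\mathbb K}$. A weight contracting channel acts on these vectors through a real $d\times d$ matrix:

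$$\mu(\mathcal E(\rho))=A\,\mu(\rho),\qquad \mathcal E^\dagger(Q)=\sum_{P\in\mathbb K}A_{QP}P .$$

We assume that $A$ is invertible. Then $\overleftarrow P=\sum_Q(A^{-1})_{PQ}Q$ satisfies $\mathcal E^\dagger(\overleftarrow P)=P$, and we extend the arrow by linearity. We use two condition numbers,

$$\kappa_\infty(\mathcal E)=\max_{P\in\mathbb K}\|\overleftarrow P\|,\qquad \kappa_1(\mathcal E)=\max_{P\in\mathbb K}\|\overleftarrow P\|_{\mathrm{Pauli},1}.$$

They satisfy $1\le\kappa_\infty\le\kappa_1$. For a Pauli channel with eigenvalues $\lambda_P$, both equal $1/\min_{P\in\mathbb K}|\lambda_P|$.

The bound of Ref. [2] for weight contracting channels suppresses a factor $B(M)^2$, where $M=A^{\mathsf T}$ and $B(M)=\|M\|_1\|M^{-1}\|_1^2\ge\kappa_1$. Our conditioning assumptions are therefore no stronger than theirs.

We consider $k$-local observables $O=\sum_P\alpha_PP$ with $\|\alpha\|_1\le1$. Up to rescaling by a constant, this includes those of Ref. [2], because a bounded-degree $k$-local observable satisfies $\|O\|_{\mathrm{Pauli},1}=\mathcal O(\|O\|)$ [4].

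### B. Classical shadows

Let $\mathcal S$ be the set of $6^n$ products of single-qubit Pauli eigenstates. Measuring each qubit of a state $\omega$ in a random Pauli basis, with outcomes $|t_j\rangle$, gives the *shadow*

$$\widehat\omega=\bigotimes_{j=1}^n\bigl(3|t_j\rangle\langle t_j|-I\bigr).$$

It satisfies $\mathbb E\,\widehat\omega=\omega$ [3]. For $\rho\in\mathcal S$, define $\phi(\rho)\in\mathbb R^d$ by $\phi(\rho)_P=3^{|P|}\operatorname{tr}(P\rho)$. The following facts are standard, and we prove them in Appendix A for completeness.

**Lemma 1.** *(a) Let $H$ be Hermitian and $k$-local. Then $\|H\|$, and $|\operatorname{tr}(H\widehat\omega)|$ for every shadow $\widehat\omega$, are at most $6^k\max_{\rho\in\mathcal S}|\operatorname{tr}(H\rho)|$.*

*(b) Let $\rho$ be uniform in $\mathcal S$ and $\phi=\phi(\rho)$. Then $\mathbb E[\mu(\rho)\phi^{\mathsf T}]=I$ and $\|\phi\|_1=d$. For $v\in\mathbb R^d$ and $p\ge2$,*

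$$\|\phi^{\mathsf T}v\|_{L^p}\le(3\sqrt p)^k\|v\|_2 .$$

## III. Algorithm for information recovery

We are given $O$, an accuracy $\epsilon$, and a bound $\kappa$ on the condition number of an unknown weight contracting channel $\mathcal E$. A *calibration-first* protocol has two stages. In the first it uses $\mathcal E$ at most $N$ times. In the second it receives copies of $\mathcal E(\sigma)$, has no further access to the channel, and must estimate $\operatorname{tr}(O\sigma)$ to within $\epsilon$. The success probability is required for each fixed pair $(\mathcal E,\sigma)$.

Our protocol uses a complex random variable $\gamma=2e^{i\theta}$, where $\theta$ has density $(1+\cos\theta)/2\pi$ on $[0,2\pi)$. Direct integration gives

$$\mathbb E\gamma=1,\qquad \mathbb E\gamma^s=0\quad(s=2,3,\dots).\tag{1}$$

> **Algorithm 1: Information recovery with complex weights**
>
> 1. Draw $\rho_1,\dots,\rho_N$ independently and uniformly from $\mathcal S$. Take a shadow $\widehat\omega_i$ of each $\mathcal E(\rho_i)$. Set $\phi_i=\phi(\rho_i)$ and $\psi_i=\mu(\widehat\omega_i)$.
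> 2. Draw independent copies $\gamma_i$ of $\gamma$, and form $\widehat A=\frac1N\sum_i\gamma_i\psi_i\phi_i^{\mathsf T}$.
> 3. Take $N'$ shadows $\widehat\omega$ of $\mathcal E(\sigma)$, and let $\widehat y$ be the average of the vectors $\mu(\widehat\omega)$.
> 4. Output $\operatorname{Re}(\alpha^{\mathsf T}\widehat A^{-1}\widehat y)$, or $0$ if $\widehat A$ is singular.

The experiment is the one in Ref. [2], and only the post-processing differs. Steps 1 and 2 depend on neither $O$ nor $\sigma$.

To see the role of the weights, put $\chi_i=A^{-1}\psi_i$ and write

$$\widehat A=A(I+W),\qquad W=\frac1N\sum_{i=1}^N\bigl(\gamma_i\chi_i\phi_i^{\mathsf T}-I\bigr).\tag{2}$$

The powers of $W$ are built from inner products $\phi_i^{\mathsf T}\chi_j$. For constant $\kappa$, these have typical size $\mathcal O(\sqrt d)$ when $i\ne j$, but mean $d$ when $i=j$. Equation (1) cancels enough of the terms with repeated indices to give the following estimate.

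**Lemma 2.** *There is a constant $C_0=C_0(k)$ such that, if $\kappa_\infty(\mathcal E)\le\kappa$ and $N\ge d$, then for all $x\in\mathbb R^d$, $P\in\mathbb K$ and $m\ge1$,*

$$\mathbb E\,|(W^mx)_P|^2\le\Bigl(\frac{C_0m^{k+2}\kappa^2d}{N}\Bigr)^m\frac{\|x\|_2^2}{d}.$$

The proof is in Appendix B. The lemma shows that a power of $W$ of order $\log d$ is small. This suffices to invert $I+W$, with no need for $W$ itself to have small norm.

## IV. Analysis of sample complexity

**Theorem 3.** *Let $\mathcal E$ be weight contracting with $\kappa_\infty(\mathcal E)\le\kappa$, let $O$ be $k$-local with $\|O\|_{\mathrm{Pauli},1}\le1$, and let $\epsilon,\delta\in(0,1/2]$. For each state $\sigma$, the median of $\mathcal O(\log(1/\delta))$ independent runs of Algorithm 1 is within $\epsilon$ of $\operatorname{tr}(O\sigma)$ with probability at least $1-\delta$, using in total*

$$N=\mathcal O\Bigl(\kappa^2n^k\bigl(\epsilon^{-2}+\log^{k+2}n\bigr)\log\frac1\delta\Bigr)$$

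*channel uses, $\mathcal O(\kappa^2\epsilon^{-2}\log(1/\delta))$ copies of $\mathcal E(\sigma)$, and $\mathcal O(Nn^{2k})$ arithmetic operations.*

The proof is in Appendix B. The next theorem shows that additional quantum resources cannot substantially reduce the number of channel uses.

**Theorem 4.** *Let $\kappa\ge4$, $0<\epsilon\le1/8$ and $O=Z_1\cdots Z_k$. Suppose that a calibration-first protocol estimates $\operatorname{tr}(O\sigma)$ to within $\epsilon$ with probability at least $2/3$, for every $\sigma$ and every weight contracting $\mathcal E$ with $\kappa_1(\mathcal E)\le\kappa$. Then*

$$N\ge\frac{\kappa^2}{4608\,\epsilon^2}\Bigl(\frac{n-k}{2k}\Bigr)^k .$$

*This holds even if the calibration is adaptive, uses arbitrary ancillas and keeps its quantum memory, and the second stage receives an exact classical description of $\mathcal E(\sigma)$.*

The lower bound assumes the stronger conditioning and the upper bound assumes the weaker, so the pair applies to either definition. At constant failure probability the two bounds differ by at most a factor $\mathcal O(\log^{k+2}n)$. When also $\epsilon\le(\log n)^{-(k+2)/2}$, the optimal cost is $\Theta(\kappa^2n^k/\epsilon^2)$.

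The hard channels add to $\mathcal E^\dagger(O)$ a small multiple of the $k$th power of a magnetisation along a hidden sign pattern. The protocol has to determine the sign of this multiple. On any input chosen without knowledge of the pattern, the $k$th power has mean square $\mathcal O(n^{-k})$. The noisy state reveals the pattern, but by then the calibration is over. Appendix C gives the details.

## V. Extensions in guarantees and access

### A. One calibration for all states

The error analysis in Ref. [2] bounds the Pauli coefficients of the residual observable, so it applies to all states simultaneously. To capture this, call a calibration *uniform* if, with probability at least $2/3$, it outputs a function $f$ with

$$|f(\mathcal E(\sigma))-\operatorname{tr}(O\sigma)|\le\epsilon\quad\text{for all }\sigma .$$

Call it *non-adaptive* if it makes all its channel uses in parallel, possibly on an entangled input with ancillas.

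**Proposition 5.** *Let $\kappa\ge4$ and $0<\epsilon\le1/36$, and let $n$ be sufficiently large. Consider weight contracting channels with $\kappa_1\le\kappa$ and $k$-local observables with $\|O\|_{\mathrm{Pauli},1}\le1$. The optimal worst-case number of channel uses for non-adaptive uniform calibration is $\Theta(\kappa^2n^{k+1}/\epsilon^2)$.*

The proof is in Appendix D. The upper bound uses the experiment of Algorithm 1, but we do not claim that its post-processing is efficient. For $k=1$, the factor $n^2$ in Ref. [2] is thus necessary for a non-adaptive uniform guarantee. For every $k\ge2$, their exponent can be lowered even under that guarantee.

### B. Using the channel after the noisy state is measured

The order of the two stages in Theorem 4 matters. For $k=1$, removing this restriction makes the cost subpolynomial.

**Theorem 6.** *Let $k=1$, let $\mathcal E$ be weight contracting with $\kappa_\infty(\mathcal E)\le\kappa$, and let $\epsilon,\delta\in(0,1/2]$. There is an adaptive protocol, which also uses $\mathcal E$ after measuring $\mathcal E(\sigma)$, that estimates all $3n$ single-qubit Pauli expectation values of $\sigma$ to within $\epsilon$ with probability at least $1-\delta$. It needs only product states and single-qubit Pauli measurements. Its total number of channel uses and noisy copies is*

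$$(\kappa/\epsilon)^{\mathcal O(1)}\exp\Bigl(\mathcal O\bigl(\sqrt{\log n\,\log(2\kappa)}\bigr)\Bigr)\log\frac1\delta .$$

The channel need not be close to the identity. The protocol fits an approximate inverse on random inputs, amplifies the residual errors, and uses them as inputs for the next fit. After $\mathcal O(\sqrt{\log n})$ rounds, the product of the error matrices is small on every input. Iterative refinement then recovers the desired values. Appendix E gives the protocol and its analysis.

## VI. Comparison with prior work

*Information recovery and error mitigation.* The problem, the class of channels and the shadow experiment are due to Ref. [2], which builds on Refs. [1, 3, 4]. For constant $\kappa$ and $\epsilon$ and up to logarithms, Theorem 3 lowers their sample complexity from $n^{2k}$ to $n^k$, and their computation time from $n^{4k}$ to $n^{3k}$, for each fixed state.

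General lower bounds for error mitigation, such as those of Takagi, Tajima and Gu [5], count noisy copies and rest on the loss of distinguishability under noise. Theorem 4 holds with unlimited noisy copies and measures the cost of not knowing the channel. The truncated Neumann series method [6] avoids calibration by applying the noise repeatedly, but requires sufficiently weak noise. Theorem 6 requires only weight contraction and bounded conditioning, but is limited to $k=1$.

*Inverting estimated matrices.* Without its weights, Algorithm 1 is an instrumental variable estimator. The bias caused by pairing a sample with itself is well known in that setting and motivates jackknife estimators [7]. The related inversion bias of sketched covariance matrices has been studied in Refs. [8, 9], where it is corrected by real rescalings. Complex randomness was used to remove bias by Stefanski [10], in the form of imaginary additive noise. Our multiplicative weights are in the same spirit. They require no estimate of leverage scores, and Lemma 2 requires no symmetry or positivity of $A$.

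*Hidden directions and linear systems.* The difficulty of finding the direction hidden in a power of a linear form is known from polynomial bandit problems [11, 12]. We embed this obstruction in a well-conditioned weight contracting channel and pair it with states whose noisy versions coincide.

Theorem 6 draws on the noisy power method [13] and on iterative refinement. It solves a linear system using products with the matrix but not with its transpose. For general orthogonal matrices this requires linearly many products [14]. Our protocol avoids that barrier because the matrix and its inverse have bounded absolute row sums.

## VII. Concluding remarks

For constant $k$ and bounded condition number, calibration-first recovery from weight contracting noise has sample complexity $n^k$ up to logarithmic factors. The logarithmic cost of Pauli noise therefore does not extend to this class, although the earlier polynomial bound can be improved quadratically. The optimal exponent is attained with random product inputs and single-qubit measurements.

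We do not know whether the term $\log^{k+2}n$ in Theorem 3 can be removed. We also leave open the cost for $k\ge2$ when the channel remains available throughout. The proof of Theorem 6 uses the fact that every vector with sufficiently small entries lists the single-qubit expectation values of some state. For higher weights this fails at any scale independent of $n$.

## References

[1] X. Zhao, B. Zhao, Z. Xia and X. Wang, Information recoverability of noisy quantum states, arXiv:2203.04862.

[2] Y. Chen, Z. Yu, C. Zhu and X. Wang, Efficient information recovery from Pauli noise via classical shadow, arXiv:2305.04148.

[3] H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

[4] H.-Y. Huang, S. Chen and J. Preskill, Learning to predict arbitrary quantum processes, PRX Quantum **4**, 040337 (2023).

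[5] R. Takagi, H. Tajima and M. Gu, Universal sampling lower bounds for quantum error mitigation, arXiv:2208.09178.

[6] K. Wang, Y.-A. Chen and X. Wang, Mitigating quantum errors via truncated Neumann series, Sci. China Inf. Sci. **66** (2023).

[7] J. D. Angrist, G. W. Imbens and A. B. Krueger, Jackknife instrumental variables estimation, J. Appl. Econometrics **14**, 57 (1999).

[8] M. Dereziński, Z. Liao, E. Dobriban and M. W. Mahoney, Sparse sketches with small inversion bias, arXiv:2011.10695.

[9] C. Niu, Z. Liao, Z. Ling and M. W. Mahoney, Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton, arXiv:2502.13583.

[10] L. A. Stefanski, Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models, Commun. Stat. Theory Methods **18**, 4335 (1989).

[11] B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang and J. Yang, Optimal gradient-based algorithms for non-concave bandit optimization, NeurIPS (2021).

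[12] N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran, Statistical complexity and optimal algorithms for nonlinear ridge bandits, Ann. Statist. **52** (2024).

[13] M. Hardt and E. Price, The noisy power method: a meta algorithm with applications, NIPS (2014).

[14] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[15] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chapter 9.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995), Chapter 5.

## Appendix A: Proof of Lemma 1

(a) Put $S_j=2|t_j\rangle\langle t_j|-I$ and

$$g(u)=\operatorname{tr}\Bigl(H\bigotimes_j\frac{I+uS_j}{2}\Bigr).$$

This is a polynomial of degree at most $k$, and $g(3)=\operatorname{tr}(H\widehat\omega)$. For $|u|\le1$ the tensor product is a mixture of states in $\mathcal S$. Chebyshev's extremal inequality [16] bounds $|g(3)|$ by $\max_{[-1,1]}|g|$ times the value at $3$ of the $k$th Chebyshev polynomial, which is at most $6^k$. This proves the bound for shadows. Every state is an average of shadows, so the bound on $\|H\|$ follows.

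(b) Condition on the $n$ bases of $\rho$. For each set $S$ of at most $k$ qubits, exactly one Pauli operator with support $S$ has nonzero expectation in $\rho$. That expectation is the product of the independent uniform signs on $S$. Hence

$$\|\phi\|_1=\sum_{|S|\le k}3^{|S|}=d.$$

Averaging over signs and bases gives $\mathbb E[\operatorname{tr}(P\rho)\operatorname{tr}(Q\rho)]=3^{-|P|}\delta_{PQ}$, which is the first identity.

Given the bases, $\phi^{\mathsf T}v$ is a polynomial of degree at most $k$ in the signs, with $L^2$ norm at most $3^k\|v\|_2$. Bonami's inequality [15] states that any such polynomial $g$ satisfies $\|g\|_{L^p}\le(p-1)^{k/2}\|g\|_{L^2}$. This proves the last claim. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 3

Put $\bar\kappa=6^k\kappa$ and $X_i=\chi_i\phi_i^{\mathsf T}$. We have $(\chi_i)_P=\operatorname{tr}(\overleftarrow P\,\widehat\omega_i)$ and $\mathbb E[\chi_i\mid\rho_i]=\mu(\rho_i)$. Lemma 1 therefore gives

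$$\|\chi_i\|_\infty\le\bar\kappa,\qquad \mathbb EX_i=I.$$

It also gives, for $p\ge2$,

$$|\phi_i^{\mathsf T}\chi_i|\le\bar\kappa d,\qquad \|\phi_i^{\mathsf T}\chi_j\|_{L^p}\le(3\sqrt p)^k\,\bar\kappa\sqrt d\quad(i\ne j),\tag{B1}$$

where the second bound follows by conditioning on sample $j$.

**Proof of Lemma 2.** By homogeneity, assume $\|x\|_2=\sqrt d$. The matrices $\Delta_i=\gamma_iX_i-I$ are independent and centred, and

$$\mathbb E|(W^mx)_P|^2=N^{-2m}\sum_{i_1,\dots,i_{2m}}\mathbb E\Bigl[(\Delta_{i_1}\cdots\Delta_{i_m}x)_P\;\overline{(\Delta_{i_{m+1}}\cdots\Delta_{i_{2m}}x)_P}\Bigr].\tag{B2}$$

We call the two factors *chains*. A word $(i_1,\dots,i_{2m})$ in which some index occurs exactly once contributes zero. Fix a word with $b$ distinct indices, each occurring at least twice, so that $b\le m$.

*Cancellation.* Expand each $\Delta_i$ as $\gamma_iX_i-I$. This produces $4^m$ terms. In each term, regard the positions assigned $-I$ as deleted.

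Suppose an index $i$ survives in only one chain, where it occurs $s\ge1$ times. If $s\ge2$, the term has expectation zero by Eq. (1), because $\gamma_i$ is independent of all other variables. If $s=1$, averaging over sample $i$ and its weight replaces that factor by $I$, and we delete this position too.

We may therefore assume that the term has $u$ remaining positions and $b'$ distinct indices, each present in *both* chains. Each of the other $b-b'$ indices has lost at least two positions. Hence $u\le2m-2(b-b')$, and so

$$u-b'\le2m-b.\tag{B3}$$

*Size of a remaining term.* If $b'=0$, the term has modulus $x_P^2\le d\le d^{2m-b}$. Otherwise, apart from its weights, each chain has the form

$$(\chi_{j_1})_P\,(\phi_{j_1}^{\mathsf T}\chi_{j_2})\cdots(\phi_{j_{r-1}}^{\mathsf T}\chi_{j_r})\,(\phi_{j_r}^{\mathsf T}x).$$

The two chains contain $u$ inner products, $u$ vectors $\chi$, and $u$ weights of modulus $2$. An index occurring $s$ times in a chain creates at most $s-1$ inner products of the form $\phi_j^{\mathsf T}\chi_j$ there. Since every index is in both chains, there are at most $u-2b'$ such products in total.

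Apply Hölder's inequality with exponent $2m$ for each inner product, using Eq. (B1) and Lemma 1(b). The expectation of the term has modulus at most

$$\bigl(2\bar\kappa(3\sqrt{2m})^k\bigr)^u\,d^{u/2}\,d^{(u-2b')/2}\le\bigl(4\bar\kappa^2(18m)^k\bigr)^m d^{2m-b},$$

where we used Eq. (B3). This bound also covers $b'=0$.

*Summation.* There are at most $N^bm^{2m}$ words with $b\le m$ distinct indices. Thus Eq. (B2) is at most

$$\bigl(16\bar\kappa^2(18m)^km^2\bigr)^m\sum_{b=1}^m(d/N)^{2m-b}\le\bigl(32\bar\kappa^2(18m)^km^2\,d/N\bigr)^m,$$

since $d\le N$ and $m\le2^m$. This is the claim, with $C_0=32\cdot648^k$. ∎

**Proof of Theorem 3.** Consider one run. Let $L=\lceil\log_2d\rceil+1$, and for a large constant $C$ take

$$N=\lceil C\kappa^2d(\epsilon^{-2}+L^{k+2})\rceil,\qquad N'=\lceil C\kappa^2/\epsilon^2\rceil.$$

Put $\eta=\kappa^2d/N$. Then $\eta\le\epsilon^2/C$ and $C_0(2L)^{k+2}\eta\le1/4$. For $1\le m\le2L$, Lemma 2 gives

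$$\|(W^mx)_P\|_{L^2}\le a_m\frac{\|x\|_2}{\sqrt d},\qquad a_m=2^{1-m}\sqrt{C_0m^{k+2}\eta}.\tag{B4}$$

Applying this to the coordinate vectors bounds the Frobenius norm:

$$\mathbb E\|W^L\|_F^2\le da_L^2=\mathcal O(\eta).$$

So $\|W^L\|_F\le1/2$ except with probability $\mathcal O(\eta)$. On this event $I+W$ is invertible, and

$$(I+W)^{-1}=\sum_{m=0}^{L-1}(-W)^m+\bigl(I-(-W)^L\bigr)^{-1}\sum_{m=L}^{2L-1}(-W)^m.\tag{B5}$$

Let $x'=A^{-1}\widehat y$, which is independent of $W$. Its entry $x'_P$ is an average of $N'$ independent variables bounded by $\bar\kappa$, with mean $\operatorname{tr}(P\sigma)$. Hence

$$\|\alpha^{\mathsf T}x'-\operatorname{tr}(O\sigma)\|_{L^2}\le\bar\kappa/\sqrt{N'},\qquad \mathbb E\|x'\|_2^2\le2d.$$

The algorithm outputs the real part of $\alpha^{\mathsf T}(I+W)^{-1}x'$. By Eq. (B5), on the event above this differs from $\alpha^{\mathsf T}x'$ by at most

$$Y=\sum_{m=1}^{L-1}|\alpha^{\mathsf T}W^mx'|+2\sum_{m=L}^{2L-1}\|W^mx'\|_2 .$$

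Use Eq. (B4) conditionally on $x'$, together with $\|\alpha\|_1\le1$. Since $\sqrt d\le2^{m/2}$ for $m\ge L$,

$$\|Y\|_{L^2}\le\sqrt2\Bigl(\sum_{m=1}^{L-1}a_m+2\sqrt d\sum_{m=L}^{2L-1}a_m\Bigr)=\mathcal O(\sqrt\eta).$$

For large $C$, Markov's inequality shows that the run has error at most $\epsilon$ with probability at least $9/10$. The median of $\mathcal O(\log(1/\delta))$ independent runs then fails with probability at most $\delta$. All their calibrations can be done before any noisy copy is measured.

In each run, forming $\widehat A$ takes $\mathcal O(Nd^2)$ operations, and solving the linear system takes $\mathcal O(d^3)\le\mathcal O(Nd^2)$. ∎

## Appendix C: Proof of Theorem 4

*The channels.* Put $q=2/\kappa\le1/2$ and $n'=n-k$. For $s,z\in\{\pm1\}^{n'}$, let

$$f_s(z)=\Bigl(\frac{s\cdot z}{n'}\Bigr)^k,\qquad F_s=\Bigl(\frac1{n'}\sum_{j=1}^{n'}s_jZ_{k+j}\Bigr)^k.$$

The operator $F_s$ is $k$-local, acts on the last $n'$ qubits, and has Pauli 1-norm at most $1$. For $|a|\le q$, define on states

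$$\mathcal E_{a,s}(\rho)=q\rho+(1-q)\,\frac{I+a\operatorname{tr}(F_s\rho)\,O}{2^n}.\tag{C1}$$

This channel has the following implementation. With probability $q$, do nothing. Otherwise, measure the last $n'$ qubits in the $Z$ basis to get $z$, discard the register, draw a sign $b$ with mean $af_s(z)$, and prepare $(I+bO)/2^n$.

The adjoint fixes $I$, sends $O$ to $qO+(1-q)aF_s$, and multiplies every other Pauli operator by $q$. So the channel is weight contracting. Moreover, $\overleftarrow P=P/q$ for $P\ne I,O$, and

$$\overleftarrow O=\frac{O-(1-q)a\overleftarrow{F_s}}{q}.$$

Therefore $\kappa_1(\mathcal E_{a,s})\le1/q+|a|/q^2\le\kappa$.

*The states.* Let $|s\rangle$ be the basis state with $Z$ eigenvalues $s$, and put

$$\tau_s=\frac12\Bigl(\frac{I}{2^k}\otimes|s\rangle\langle s|+\frac I{2^n}\Bigr),\qquad \sigma_{\pm,s}=\tau_s\mp\frac{2\epsilon\,O}{2^n}.$$

These are states because $2\epsilon\le1/2$. The number $g=\operatorname{tr}(F_s\tau_s)$ is independent of $s$. It lies in $[1/2,1]$, because $f_s(s)=1$ and the uniform average of $f_s$ lies in $[0,1]$. Choose

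$$a=\frac{2\epsilon q}{(1-q)g}\le8\epsilon q\le q.$$

Since $\operatorname{tr}(F_sO)=0$, substitution in Eq. (C1) gives

$$\mathcal E_{\pm a,s}(\sigma_{\pm,s})=q\tau_s+(1-q)\frac I{2^n},\qquad \operatorname{tr}(O\sigma_{\pm,s})=\mp2\epsilon.\tag{C2}$$

The two noisy states are identical, but any $\epsilon$-accurate estimate determines the sign.

*The calibration.* Implement each channel use as above. Let the transcript record the branch taken in each use and, in the second branch, the pair $(z_t,b_t)$. Write $\mathsf P_{a,s}$ for its law, and $\mathsf P_0$ for its law when $a=0$. The latter does not depend on $s$.

Fix a transcript. The operation applied in use $t$ depends on $(a,s)$ only through the scalar $(1+af_s(z_t)b_t)/2$. By linearity, for any quantum protocol,

$$\frac{d\mathsf P_{a,s}}{d\mathsf P_0}=\prod_t\bigl(1+af_s(z_t)b_t\bigr),\tag{C3}$$

where $t$ ranges over the uses that took the second branch. For the same reason, the state of the protocol conditioned on the transcript does not depend on $(a,s)$.

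By Eq. (C2), for fixed $s$ the final answer is thus the same randomised function of the transcript under both signs. Success in both cases requires

$$\operatorname{TV}(\mathsf P_{a,s},\mathsf P_{-a,s})\ge1/3\quad\text{for every }s.\tag{C4}$$

Under $\mathsf P_0$, the sign $b_t$ is uniform given $z_t$ and the past. Since $a^2\le1/4$, Eq. (C3) gives

$$\operatorname{KL}(\mathsf P_0\,\|\,\mathsf P_{\pm a,s})=-\frac12\,\mathbb E_0\sum_t\ln\bigl(1-a^2f_s(z_t)^2\bigr)\le a^2\,\mathbb E_0\sum_tf_s(z_t)^2 .$$

For uniform $s$ and any fixed $z$, the moment bound for a sum of independent signs gives

$$\mathbb E_sf_s(z)^2\le\frac{(2k-1)!!}{(n')^{k}}\le\Bigl(\frac{2k}{n'}\Bigr)^k.\tag{C5}$$

Average Eq. (C4) over $s$. The triangle inequality through $\mathsf P_0$, followed by Pinsker's and Jensen's inequalities, yields

$$\frac13\le\sqrt{2Na^2(2k/n')^k}.$$

The theorem follows from $a\le16\epsilon/\kappa$. ∎

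## Appendix D: Proof of Proposition 5

*Upper bound.* Let $\widetilde A=\frac1N\sum_i\psi_i\phi_i^{\mathsf T}$, with no complex weights, and put $\zeta=\epsilon/(2\cdot6^k\kappa)$.

Fix $Q\in\mathbb K$ and $\rho\in\mathcal S$. By Lemma 1(b) and $\|\psi_i\|_\infty\le3^k$, the number $((\widetilde A-A)\mu(\rho))_Q$ is an average of independent centred variables with variance $\mathcal O(d)$ and modulus $\mathcal O(d)$. Apply Bernstein's inequality and a union bound over the $d\,6^n$ choices of $(Q,\rho)$. With $N=\mathcal O(dn/\zeta^2)$, all these numbers have modulus at most $\zeta$ with probability at least $2/3$. Assume this event.

Among vectors with $\|\beta\|_1\le\kappa$, choose $\beta$ to minimise

$$\max_{\rho\in\mathcal S}\bigl|(\beta^{\mathsf T}\widetilde A-\alpha^{\mathsf T})\mu(\rho)\bigr|.$$

The coefficient vector of $\overleftarrow O$ is feasible and has value at most $\kappa\zeta$. Hence $|(\beta^{\mathsf T}A-\alpha^{\mathsf T})\mu(\rho)|\le2\kappa\zeta$ for every $\rho\in\mathcal S$. By Lemma 1(a),

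$$\Bigl\|\mathcal E^\dagger\Bigl(\sum_Q\beta_QQ\Bigr)-O\Bigr\|\le\epsilon.$$

So $f(\omega)=\beta^{\mathsf T}\mu(\omega)$ is correct for all states.

*Lower bound.* Use the observable and channels of Appendix C, now with $a=24\epsilon q\le q$. By Hoeffding's inequality and random selection, there is a set of $2^{\Omega(n)}$ sign vectors with $|s\cdot s'|\le n'/2$ for all distinct members. For such a pair,

$$g'=\operatorname{tr}\bigl((F_s-F_{s'})\tau_s\bigr)=\tfrac12\bigl(1-f_{s'}(s)\bigr)\in[1/4,3/4].$$

Put $c=(1-q)ag'/q$, so that $3\epsilon\le c\le18\epsilon\le1/2$. Then

$$\mathcal E_{a,s}\bigl(\tau_s-cO/2^n\bigr)=\mathcal E_{a,s'}(\tau_s).$$

The two inputs are states whose expectation values of $O$ differ by $c>2\epsilon$. No function $f$ can be correct on all states for both channels. A uniform calibration therefore identifies $s$ within the set with probability at least $2/3$. By Fano's inequality, the transcript has mutual information $\Omega(n)$ with a uniform member of the set.

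This information is at most the average of $\operatorname{KL}(\mathsf P_{a,s}\|\mathsf P_0)$ over the set. The same reasoning applies after multiplying the set coordinatewise by any sign vector. Averaging over that vector gives

$$\mathbb E_s\operatorname{KL}(\mathsf P_{a,s}\|\mathsf P_0)=\Omega(n)$$

for $s$ uniform on the whole cube.

In a non-adaptive protocol, the joint law of the branches and the $z_t$ does not depend on $(a,s)$. Given these, the $b_t$ are independent, and each has relative entropy at most $a^2f_s(z_t)^2$ from a uniform sign. By Eq. (C5), the average above is at most $Na^2(2k/n')^k$. Since $a=48\epsilon/\kappa$, we get $N=\Omega(\kappa^2n^{k+1}/\epsilon^2)$. ∎

## Appendix E: Proof of Theorem 6

### 1. Noisy matrix–vector products

Vectors in this appendix are indexed by the $3n$ Pauli operators of weight one. For a matrix, $\|\cdot\|_{\infty\to\infty}$ is the largest absolute row sum. Let $r(\rho)$ list the single-qubit expectation values of $\rho$. Then

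$$r(\mathcal E(\rho))=\Lambda\,r(\rho)+r(\mathcal E(I/2^n)),$$

where $\Lambda$ is the weight-one block of $A$.

A 1-local Hermitian operator with identity coefficient $h_0$ and coefficient vector $h_j\in\mathbb R^3$ on qubit $j$ has norm $|h_0|+\sum_j\|h_j\|_2$. Its Pauli 1-norm is therefore at most $\sqrt3$ times its norm. Consequently

$$\|\Lambda\|_{\infty\to\infty}\le2,\qquad\|\Lambda^{-1}\|_{\infty\to\infty}\le2\kappa.$$

For $v\in[-1,1]^{3n}$, let $\rho(v)$ be the product state with $r(\rho(v))=v/2$. Take shadows $\widehat\omega_\pm$ of $\mathcal E(\rho(\pm v))$. Let $\Lambda[v]$ be the average of $r(\widehat\omega_+)-r(\widehat\omega_-)$ over $R$ independent repetitions. It has mean $\Lambda v$ and entries in $[-6,6]$.

Weight contraction gives the following *degree property*: the expectation of a polynomial of degree $g$ in $(v,\Lambda[v])$ is a polynomial of degree at most $g$ in $v$.

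Indeed, a monomial of degree $j$ in one vector $r(\widehat\omega_\pm)$ depends on at most $j$ measured qubits. Its expectation is $\operatorname{tr}(\mathcal E^\dagger(H)\rho(\pm v))$ for some $j$-local $H$, and so has degree at most $j$ in $v$. Expectations over independent shadows multiply, which proves the property.

### 2. Amplifying the residual

Let $B=13\kappa$, and let $D\ge3$ be odd. The function $h(w)=\sin(D\arcsin w)$ is a polynomial of degree $D$. For $|w|\le1$,

$$|h(w)|\le1,\qquad|h(w)-Dw|\le2D^2w^2.\tag{E1}$$

For $D|w|\ge1$ the second bound follows from the first. For $D|w|<1$, put $t=\arcsin|w|\le\pi|w|/2$ and use

$$|\sin Dt-D\sin t|\le D\int_0^t|\cos Du-\cos u|\,du\le\frac{(Dt)^3}{6}.$$

Fix matrices $G_1,\dots,G_J$ with $\|G_l\|_{\infty\to\infty}\le2\kappa$. Put $T_l=I-G_l\Lambda$, so that $\|T_l\|_{\infty\to\infty}\le B$. A *probe* starts from a uniform $v_0\in\{\pm1\}^{3n}$ and sets

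$$w_l=\frac{v_{l-1}-G_l\Lambda[v_{l-1}]}{B},\qquad v_l=h(w_l),$$

with $h$ applied entrywise and fresh channel uses at each step. Since $1+12\kappa\le B$, all entries stay in $[-1,1]$.

**Lemma S1.** *If $\mathbb E\,(w_l)_P^2\le\eta^2$ for every $l\le J$ and every $P$, then*

$$\|T_J\cdots T_1\|_{\infty\to\infty}\le B^J\Bigl(\frac{\sqrt{3n}}{D^J}+4JD^2\eta\Bigr).$$

**Proof.** Fix $x\in[-1,1]^{3n}$. For $|\theta|\le1$, let $\mathbb E_\theta$ refer to a probe whose initial signs are independent with mean vector $\theta x$. Put $\dot v_l=\frac{d}{d\theta}\mathbb E_\theta v_l\big|_{\theta=0}$, so that $\dot v_0=x$. Differentiating the density $\prod_P(1+\theta x_P(v_0)_P)$ gives

$$\|\dot v_J\|_\infty=\bigl\|\mathbb E_0[v_J\,x^{\mathsf T}v_0]\bigr\|_\infty\le\|x\|_2\le\sqrt{3n}.\tag{E2}$$

Since $\mathbb E_\theta w_l=T_l\,\mathbb E_\theta v_{l-1}/B$, we have

$$\dot v_l=\frac DB\,T_l\dot v_{l-1}+\xi_l,\qquad \xi_l=\frac{d}{d\theta}\mathbb E_\theta[h(w_l)-Dw_l]\Big|_{\theta=0}.\tag{E3}$$

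To bound $\xi_l$, fix an entry $w=(w_l)_P$ and define

$$p_\pm(\theta)=\mathbb E_\theta\bigl[2D^2w^2\pm(h(w)-Dw)\bigr].$$

Applying the degree property $l$ times shows that $p_\pm$ are polynomials of degree at most $D^l$. By Eq. (E1), they take values in $[0,4D^2]$ on $[-1,1]$, and $p_\pm(0)\le4D^2\eta^2$.

The Bernstein–Szegő inequality [16] implies that a real polynomial $f$ of degree at most $g$, bounded by $1$ on $[-1,1]$, satisfies $f'(0)^2\le g^2(1-f(0)^2)$. Applying it to $f=p_\pm/(2D^2)-1$ gives

$$|p_\pm'(0)|\le D^l\sqrt{4D^2p_\pm(0)}\le4D^{l+2}\eta.$$

Since $(\xi_l)_P=(p_+'(0)-p_-'(0))/2$, it follows that $\|\xi_l\|_\infty\le4D^{l+2}\eta$. Unrolling Eq. (E3),

$$\bigl\|\dot v_J-(D/B)^JT_J\cdots T_1x\bigr\|_\infty\le\sum_{l=1}^JD^{J-l}\|\xi_l\|_\infty\le4JD^{J+2}\eta.$$

Together with Eq. (E2), this proves the lemma. ∎

### 3. Learning the matrices

Set $J=\lceil\sqrt{\ln(3n)/\ln B}\rceil$. Let $D$ be the least odd integer that is at least $B(4\sqrt{3n}/\epsilon)^{1/J}$, and put

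$$\eta=\frac{\epsilon}{16JD^2B^J},\qquad R=\lceil2/\eta^2\rceil.$$

Suppose $G_1,\dots,G_{l-1}$ have been chosen. Generate $N_0=\mathcal O(\eta^{-4}\log(nJ/\delta))$ fresh independent copies of $(v,\Lambda[v])$ with $v=v_{l-1}$. Choose row $P$ of $G_l$ to minimise the empirical mean of

$$(v_P-\beta^{\mathsf T}\Lambda[v])^2\quad\text{subject to }\|\beta\|_1\le2\kappa.$$

Row $P$ of $\Lambda^{-1}$ is feasible. For that row, $\beta^{\mathsf T}\Lambda[v]$ has conditional mean $v_P$, so its expected loss is at most $(12\kappa)^2/R\le B^2\eta^2/2$.

By Hoeffding's inequality, with probability at least $1-\delta/(2J)$, all empirical second moments of the entries of $(v,\Lambda[v])$ are within $\eta^2/4$ of their expectations. Every feasible loss is then estimated to within $(1+2\kappa)^2\eta^2/4\le B^2\eta^2/4$. Each chosen row therefore has expected loss at most $B^2\eta^2$. Equivalently, $\mathbb E\,(w_l)_P^2\le\eta^2$ for a fresh probe.

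By Lemma S1, with probability at least $1-\delta/2$ the learned matrices satisfy

$$\|T_J\cdots T_1\|_{\infty\to\infty}\le\epsilon/2.\tag{E4}$$

This stage uses the channel at most $2RJ^2N_0$ times.

### 4. Recovering the expectation values

Let $x=r(\sigma)$ and $\zeta=\epsilon/(2JB^J)$. Start from $x_0=0$. At step $l$, obtain an estimate $u_l$ of $\Lambda(x-x_{l-1})$ with entrywise error at most $\zeta$, and set $x_l=x_{l-1}+G_lu_l$. Then

$$x-x_l=T_l(x-x_{l-1})+e_l,\qquad\|e_l\|_\infty\le B\zeta.$$

Together with Eq. (E4), this gives

$$\|x-x_J\|_\infty\le\epsilon/2+JB^J\zeta=\epsilon.$$

The same recursion shows that $\|x_l\|_\infty\le2B^J$ as long as the preceding estimates were accurate.

It remains to obtain the estimates $u_l$. The vector $\Lambda x=r(\mathcal E(\sigma))-r(\mathcal E(I/2^n))$ is estimated from shadows of the two states. The vector $\Lambda x_{l-1}$ is estimated by applying the procedure of part 1 to $x_{l-1}/(2B^J)$ and rescaling. The protocol stops if this vector lies outside $[-1,1]^{3n}$. By Hoeffding's inequality, $\mathcal O(B^{2J}\zeta^{-2}\log(nJ/\delta))$ fresh samples per step make all the estimates accurate with probability at least $1-\delta/2$.

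Each of $J$, $B^J$, $D$, $1/\eta$, $1/\zeta$ and $\log n$ is at most

$$(\kappa/\epsilon)^{\mathcal O(1)}\exp\Bigl(\mathcal O\bigl(\sqrt{\log n\,\log(2\kappa)}\bigr)\Bigr).$$

The total cost is at most a fixed polynomial in these quantities times $\log(1/\delta)$, which proves Theorem 6. ∎
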